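\documentclass{article}
\usepackage[a4paper,lmargin=70pt,rmargin=70pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bt}{\bar\theta}
\newcommand{\bG}{\bar\Gamma}
\newcommand{\Th}{\Theta^{\rm hid}}
\newcommand{\Tn}{\Theta^{\rm NTK}}
\newcommand{\RO}{R^{\cO(1)}}
\DeclareMathOperator{\tr}{Tr}

\begin{document}
\title{A Kinetic Limit for Wide Networks \\ Trained by Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

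\begin{abstract}
One step of stochastic gradient descent changes the tangent kernel of a width-$n$ network by $\cO(1/n)$.
We determine the large width limit in which the number of steps $t$ is proportional to $n$, so that these corrections add up.
We consider fully-connected networks of any depth, with smooth activations, Gaussian initialization, noisy labels, and a learning rate of order one.
We prove that the weights follow an explicit differential equation in the time $\tau=t/n$, on an interval that does not depend on the width.
The kernel converges to a deterministic path, which can move by an amount of order one but is independent of the mean labels.
As an application, we prove that learning rate warmup carries these networks past the stability threshold of their initial kernel, with the top Hessian eigenvalue tracking $2/\eta$ when the noise is small.
\end{abstract}

\tableofcontents

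\section{Introduction}

The large width limit gives one of the few tractable descriptions of deep network training.
If the number of steps $t$ is fixed while the width $n$ grows, the Neural Tangent Kernel (NTK) stays constant and the network evolves as a linear model \cite{ntk,lee}.
Dyer and Gur-Ari \cite{dg} developed a diagrammatic expansion around this limit, and found that a step of stochastic gradient descent (SGD) changes the kernel by $\cO(n^{-1})$.
The question behind their work is how well infinite width describes realistic training.
In realistic training, however, $t$ is not small compared with $n$.
If the gradient noise persists, the corrections accumulate, and the expansion in $1/n$ becomes an expansion in $t/n$ that cannot be truncated.

In this work we set $t=\tau n$ and send $n\to\infty$, keeping the learning rate and the noise level fixed.
Let $f_\alpha$ be the network output on the training input $x_\alpha$.
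We show that the weights stay close to the solution of
\begin{align}
  \frac{d\vartheta}{d\tau}=-n\sum_{\alpha,\beta}\Gamma_{\alpha\beta}\,\nabla^2 f_\alpha(\vartheta)\,\nabla f_\beta(\vartheta)\,, \label{eq:kin}
\end{align}
where $\Gamma$ is an explicit function of the current kernel.
We call \eqref{eq:kin} the \emph{kinetic equation}, because it describes the cumulative effect of a weak non-linearity on a rapidly fluctuating linear system.

\paragraph{Our contribution.}
\begin{enumerate}
\item We prove that SGD on deep non-linear networks follows the kinetic equation, and that the kernel has a deterministic limit as a function of $\tau$ (Theorem~\ref{thm:main}).
The weights travel a distance of order $\sqrt n$, and the equation predicts them to within $n^{1/100}$.
No regularity of the training trajectory is assumed.
To our knowledge, this limit has not been derived before.
\item We show that the limit lies outside the kernel regime: the kernel changes by an amount of order one (Theorem~\ref{thm:move}).
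The change is determined by the inputs and the noise, and not by the function being learned.
\item We prove that under learning rate warmup with small noise, these networks reach the edge of stability and remain there (Theorem~\ref{thm:warm}).
\end{enumerate}

\paragraph{Limitations of our approach.}
The proof applies until $\int|\Gamma|\,d\tau$ reaches a constant $\ell_0$.
This constant is independent of the width, the learning rate and the noise, but it is small, and we prove nothing at later times.
We treat the MSE loss, a fixed finite set of inputs, and smooth activations, which excludes ReLU.
We describe the weights and the kernel, but not the predictions on test inputs.

\paragraph{Related work.}
The conjecture of \cite{dg} on correlation functions was proved for polynomial activations in \cite{ag}; our proofs do not use it.
The hierarchy of \cite{hy} controls gradient flow at times below $\sqrt n$.
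The limits in \cite{yh}, and the quantitative bounds in \cite{mg}, concern a fixed number of steps or a fixed training time.
Escape from the kernel regime due to SGD noise was observed in \cite{sw}, and proved for two-layer linear networks in \cite{zhang}.

The closest results are those on the slow drift caused by label noise \cite{blanc,dml,lwa}.
They fix the model and take the learning rate or the effective noise to be small, with errors controlled by smoothness constants of the model.
The log-determinant potential of Section~\ref{sec:app} is due to Damian, Ma and Lee \cite{dml}, and the limiting drift at small learning rate to Li, Wang and Arora \cite{lwa}.
In our setting the only small parameter is $1/n$, and most of the work goes into proving the required smoothness along the trajectory.

For the edge of stability and its description by averaged flows, see \cite{eos,central,berthier,avg}.
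For the effect of warmup on curvature, see \cite{kb}.
Our proofs adapt two known ideas: averaging by means of a Poisson equation \cite{bmp}, and the dynamical cavity method \cite{mpv,dandi}.

\medskip
Section~\ref{sec:main} states the main theorem, and Section~\ref{sec:app} derives its consequences.
Section~\ref{sec:method} explains the technique.
The proof of the main theorem is given in the Appendices.

\section{Training asymptotics at times proportional to the width}\label{sec:main}

\subsection{Notation}

We use the network of \cite{dg}, with $d\ge1$ hidden layers:
\begin{align}
  f(x)=n^{-1/2}V^T\sigma(A^{d-1}\cdots\sigma(A^1\sigma(Ux)))\,,\qquad A^l=n^{-1/2}W^l\,.
\end{align}
The parameter vector is $\theta=(U,W^1,\dots,W^{d-1},V)$, and its initial value $\theta_0$ has independent standard Gaussian entries.
The activation $\sigma$ is smooth, and each derivative of order at least one is bounded.
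Examples are tanh, softplus and GELU.

Fix inputs $x_1,\dots,x_M$ and mean labels $y\in\bR^M$.
We write $f=(f_\alpha)$ for the vector of outputs, $\Theta_{\alpha\beta}=\nabla f_\alpha\cdot\nabla f_\beta$ for the kernel, and $\Tn$ for the large width limit of $\Theta(\theta_0)$.
We use $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the operator norm.
A dot denotes contraction of matching indices.
Unless stated otherwise, the constants $c,C>0$ depend only on $d$, $\sigma$ and the inputs.

The SGD update is
\begin{align}
  \theta_{t+1}=\theta_t-\eta_t\sum_\alpha\rho_{t,\alpha}\nabla f_\alpha(\theta_t)\,,\qquad
  \rho_t=B_t\,(f(\theta_t)-y)-\xi_t\,. \label{eq:sgd}
\end{align}
Here $\eta_t=\eta(t/n)$ for a positive Lipschitz schedule $\eta$.
The pairs $(B_t,\xi_t)$ are bounded, i.i.d.\ and independent of $\theta_0$, with a law that does not depend on $n$.
The matrix $B$ is diagonal and non-negative, $\E B=I$, and $\E[\xi\,|\,B]=0$.
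We set $\Omega=\E\,\xi\xi^T$.
This covers mini-batch SGD on the MSE loss with freshly drawn labels: $B$ holds the rescaled multiplicities of the inputs in the batch, and $\xi$ the deviations of the labels from their means.
Full-batch training with label noise is the case $B=I$.

\subsection{The kinetic limit}

\begin{definition}\label{def:gamma}
A pair $(\eta,\Theta)$ with $\eta>0$ is \emph{stable} if $\Theta\succ0$ and $\eta\|\Theta^{1/2}B\Theta^{1/2}\|<2$ for all $B$ in the support of the batch distribution.
For a stable pair, let $Z$ be the symmetric solution of
\begin{align}
  \Theta Z+Z\Theta=\eta\left(\E[B\Theta Z\Theta B]+\Omega\right)\,,\qquad\text{and set}\quad\Gamma(\eta,\Theta)=\eta\,\Theta Z\,. \label{eq:lyap}
\end{align}
\end{definition}
We check in Appendix~\ref{app:fast} that $Z$ is unique and depends smoothly on the pair.
With $X_{\alpha\beta}=n\nabla^2f_\alpha\nabla f_\beta$, the kinetic equation reads
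$\vartheta'=-\Gamma(\eta(\tau),\Theta(\vartheta))\cdot X(\vartheta)$, with $\vartheta(0)=\theta_0$.

\begin{thm}\label{thm:main}
There is $\ell_0>0$, depending only on $d$, $\sigma$ and the inputs, with the following property.
Suppose that $(\eta(0),\Tn)$ is stable.
Then there exist $\tau_*\in(0,\infty]$ and a deterministic continuous path $\Theta^\infty$ on $[0,\tau_*)$, both independent of $y$, such that $\Theta^\infty(0)=\Tn$, the pairs $(\eta,\Theta^\infty)$ are stable, and the following hold.
\begin{enumerate}
\item Let $T<\tau_*$. With probability tending to one, the kinetic equation has a solution on $[0,T]$, and
\begin{align}
  \max_{t\le nT}|\theta_t-\vartheta(t/n)|\le n^{1/100}\,.
\end{align}
Along this solution $|X_{\alpha\beta}|\le C\sqrt n$, and $U,W^l,V$ have operator norm at most $5\sqrt n$.
\item Let $T<\tau_*$. Both $\Theta(\theta_{\lfloor n\tau\rfloor})$ and $\Theta(\vartheta(\tau))$ converge in probability to $\Theta^\infty(\tau)$, uniformly on $[0,T]$.
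In the same sense, the top eigenvalue of the Hessian of $\frac12|f-y|^2$ at $\theta_{\lfloor n\tau\rfloor}$ converges to $\lambda_{\max}(\Theta^\infty(\tau))$.
\item Let $\ell(\tau)=\int_0^\tau|\Gamma(\eta,\Theta^\infty)|$.
If $\tau_*<\infty$, then either $\ell(\tau_*)=\ell_0$, or the path $(\eta,\Theta^\infty)$ is not contained in any compact set of stable pairs.
\end{enumerate}
\end{thm}

The counting rule of \cite{dg} explains the time scale.
Under the kinetic equation,
\begin{align}
  \frac{d\Theta_{12}}{d\tau}=-n\sum_{\alpha,\beta}\Gamma_{\alpha\beta}\,\nabla f_2^T\,\nabla^2f_1\,\nabla^2f_\alpha\,\nabla f_\beta+(1\leftrightarrow2)\,.
\end{align}
The summand is a single cluster with four vertices, to which the rule assigns the order $n^{-1}$.
Each further derivative in $\tau$ brings a factor of $n$ and attaches two more vertices to a cluster.
The rule therefore predicts that all powers of $t/n$ contribute at the same order.
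Theorem~\ref{thm:main} captures their combined effect without expanding.

As an example, take $d=1$, a linear activation, one input $x$ of unit norm, $B=1$ and $\Omega=s^2$.
Then $\Theta=(|V|^2+|Ux|^2)/n$, and the kinetic equation gives $V'=-\Gamma V$ and $(Ux)'=-\Gamma\,Ux$.
The limiting kernel solves $\Theta'=-2\eta^2s^2\Theta/(2-\eta\Theta)$.

\section{Applications to kernel evolution}\label{sec:app}

Let $\Th$ be the part of the kernel that comes from all weights other than $V$.
In this section we assume that its large width limit at initialization is positive definite.
This holds, for example, if the inputs are linearly independent and $\sigma$ is not constant.
Indeed, the contribution of $U$ is then the entrywise product of a positive definite matrix and a positive semi-definite matrix with positive diagonal.

Note that $n\nabla\Theta_{\alpha\beta}=X_{\alpha\beta}+X_{\beta\alpha}$.
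Also, $\Theta-\Th$ is $n^{-1}$ times the Gram matrix of the last hidden layer.
Under the bounds in part 1 of Theorem~\ref{thm:main}, that layer has norm at most $C\sqrt n$ and Jacobian at most $C$.
It follows that $\Theta$ and $\Th$ move at speed at most $C|\Gamma|$ along $\vartheta$.
Hence there is $\ell_1<\ell_0$ such that $\Theta\succeq\Th\succeq cI$ as long as $\ell(\tau)\le\ell_1$, with probability tending to one.

Since $f$ is linear in $V$, the $V$-component of $X_{\alpha\beta}$ has inner product $n\Th_{\alpha\beta}$ with $V$.
Therefore, while $\ell(\tau)\le\ell_1$,
\begin{align}
  |G\cdot X|\ge \frac{n\tr(G\Th)}{|V|}\ge c\sqrt n\,\tr G\qquad\text{for all }G\succeq0\,. \label{eq:coercive}
\end{align}

For $B=I$ and $\Omega=s^2I$, equation \eqref{eq:lyap} gives $\Gamma=\eta^2s^2(2-\eta\Theta)^{-1}$.
The kinetic equation is then the gradient flow
\begin{align}
  \vartheta'=-\tfrac12n\eta s^2\,\nabla\cH\,,\qquad\cH=-\log\det\left(1-\tfrac12\eta\Theta\right)\ge0\,.
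\end{align}
Setting $q=\tr(2-\eta\Theta)^{-1}$ and using \eqref{eq:coercive}, we find
\begin{align}
  \frac{d\cH}{d\tau}=\eta'\tr\left[\Theta(2-\eta\Theta)^{-1}\right]-\frac{2|\Gamma\cdot X|^2}{n\eta s^2}\le C|\eta'|\,q-c\,\eta^3s^2q^2\,. \label{eq:H}
\end{align}
After integration in time, this inequality and the speed bound on $\Theta$ involve only the kernel.
They therefore hold for $\Theta^\infty$.

\begin{thm}\label{thm:move}
Let $\eta$ be constant, let $(\eta,\Tn)$ be stable, and let $\Omega=s^2I$ with $s>0$.
Suppose that $B=I$, or that $\eta$ is below a width-independent threshold.
Then there is $c'>0$ such that $|\Theta^\infty(\tau)-\Tn|\ge c'\tau$ for all small $\tau$.
\end{thm}
\begin{proof}
If $B=I$, then \eqref{eq:H} shows that the smooth function $\cH$ of the kernel decreases at a positive rate.
For general $B$, equation \eqref{eq:lyap} gives $\Gamma=\frac12\eta^2s^2(I+\cO(\eta))$.
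For small $\eta$ we then have $d\tr\Theta/d\tau=-\frac2n(I\cdot X)\cdot(\Gamma\cdot X)\le-c\eta^2s^2$ by \eqref{eq:coercive}, and this bound also passes to $\Theta^\infty$.
\end{proof}
In contrast, if $\Omega=0$ and $\eta$ is constant, then $\Gamma=0$, $\tau_*=\infty$, and the limiting kernel is constant.

\subsection{Warmup and the edge of stability}

Let $\lambda_0=\lambda_{\max}(\Tn)$.
A model with a constant kernel diverges once $\eta$ exceeds $2/\lambda_0$.
The next result shows that the network lowers its curvature instead, by just the amount needed.

\begin{thm}\label{thm:warm}
Let $B=I$ and $\Omega=s^2I$.
There is $\eta_1>2/\lambda_0$, depending only on $d$, $\sigma$ and the inputs, with the following property.
Let $\eta$ grow linearly on $[0,T]$ from any value in $(0,2/\lambda_0)$ to $\eta_1$.
Then $\tau_*>T$ for all small $s>0$, and
\begin{align}
  \lambda_{\max}(\Theta^\infty(\tau))=\min\left\{\lambda_0,\frac2{\eta(\tau)}\right\}+\cO(s)\qquad\text{uniformly on }[0,T]\,.
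\end{align}
\end{thm}
\begin{proof}
We take $\eta_1\le4/\lambda_0$, and consider times $\tau\le T$ with $\tau<\tau_*$ and $\ell(\tau)\le\ell_1$.
For fixed $s$, the right-hand side of \eqref{eq:H} is bounded above uniformly in $q$.
So $\cH$ is bounded at these times, and the path stays in a compact set of stable pairs.

Define the gap to be $2/\eta-\lambda_{\max}(\Theta^\infty)$.
While the gap is at least $s$, we have $|\Gamma|\le Cs$, and the kernel moves at speed $\cO(s)$.
Let $\tau_1$ be the first time at which the gap equals $s$.
Before that time $\ell=\cO(s)$ and $\lambda_{\max}=\lambda_0+\cO(s)$.
At that time $2/\eta=\lambda_0+\cO(s)$ and $\cH=\cO(\log(1/s))$.

After $\tau_1$ we have $1/\lambda_0\le\eta\le4/\lambda_0$, so \eqref{eq:H} gives $s^2\,d\cH/d\tau\le C\eta'^2-c(s^2q)^2$.
Integrate this, and use $\cH\ge0$, $|\Gamma|\le Cs^2q$ and the Cauchy--Schwarz inequality.
As $s\to0$ we obtain
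\begin{align}
  \ell(\tau)\le C\eta'\,(T-\tau_1)+o(1)=C(\eta_1-2/\lambda_0)+o(1)\,.
\end{align}
Choose $\eta_1$ so that this is below $\ell_1/2$.
Then $\ell$ never reaches $\ell_1$, and part 3 of Theorem~\ref{thm:main} gives $\tau_*>T$.

The formula for $\tau\le\tau_1$ follows from the above.
For $\tau>\tau_1$, note that whenever the gap exceeds $s$, it grows at rate at most $\cO(s)$, because $2/\eta$ is decreasing.
So the gap stays positive and $\cO(s)$, while $2/\eta\le\lambda_0+\cO(s)$.
\end{proof}

The top eigenvalue is allowed to be degenerate.
The identity $\Gamma(2-\eta\Theta)=\eta^2s^2I$ is a relaxation of the complementarity condition that defines the central flow of \cite{central}.

\section{Slow variables and parity in deep networks}\label{sec:method}

In this section we introduce the objects used in the proof of Theorem~\ref{thm:main}.
Write $\eps=n^{-1/2}$ and $g_\alpha=\sqrt n\,\nabla f_\alpha$, so that $\Theta_{\alpha\beta}=g_\alpha\cdot g_\beta/n$ and $X_{\alpha\beta}=Dg_\alpha[g_\beta]$.
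We call $\langle u,u'\rangle=u\cdot u'/n$ the \emph{overlap} of two vectors.

\paragraph{Fields.}
Each layer carries four kinds of \emph{incoming fields},
\begin{align}
\begin{aligned}
  h^1_\alpha&=Ux_\alpha\,,& h^{l+1}_\alpha&=A^la^l_\alpha\,,\\
  b^d_\alpha&=V\,,& b^l_\alpha&=(A^l)^T\delta^{l+1}_\alpha\,,\\
  \dot h^1_{\alpha\beta}&=(x_\alpha\cdot x_\beta)\,\delta^1_\beta\,,\qquad& \dot h^{l+1}_{\alpha\beta}&=A^l\dot a^l_{\alpha\beta}+\langle a^l_\alpha,a^l_\beta\rangle\,\delta^{l+1}_\beta\,,\\
  \dot b^d_{\alpha\beta}&=a^d_\beta\,,& \dot b^l_{\alpha\beta}&=(A^l)^T\dot\delta^{l+1}_{\alpha\beta}+\langle\delta^{l+1}_\alpha,\delta^{l+1}_\beta\rangle\,a^l_\beta\,,
\end{aligned}\label{eq:in}
\end{align}
and four kinds of \emph{outgoing fields}, defined entrywise by
\begin{align}
  a_\alpha=\sigma(h_\alpha)\,,\quad\delta_\alpha=\sigma'(h_\alpha)b_\alpha\,,\quad\dot a_{\alpha\beta}=\sigma'(h_\alpha)\dot h_{\alpha\beta}\,,\quad
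  \dot\delta_{\alpha\beta}=\sigma''(h_\alpha)\dot h_{\alpha\beta}b_\alpha+\sigma'(h_\alpha)\dot b_{\alpha\beta}\,. \label{eq:out}
\end{align}
The undotted fields are the forward and backward passes.
The dotted fields are their derivatives along $g_\beta$.
In the components $(U,W^l,V)$,
\begin{align}
  g_\alpha=\left(\delta^1_\alpha x_\alpha^T,\ \eps\,\delta^{l+1}_\alpha(a^l_\alpha)^T,\ a^d_\alpha\right),\quad
  X_{\alpha\beta}=\left(\dot\delta^1_{\alpha\beta}x_\alpha^T,\ \eps\,\dot\delta^{l+1}_{\alpha\beta}(a^l_\alpha)^T+\eps\,\delta^{l+1}_\alpha(\dot a^l_{\alpha\beta})^T,\ \dot a^d_{\alpha\beta}\right). \label{eq:gX}
\end{align}

\paragraph{Parity.}
Under $V\mapsto-V$, the fields $h,a,\dot b,\dot\delta$ are even and the fields $b,\delta,\dot h,\dot a$ are odd.
This reflection preserves the initial distribution and commutes with the flow of each $X_{\alpha\beta}$.
Along such flows, an odd quantity that concentrates must therefore be small.
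This is a dynamical counterpart of the suppression of odd clusters in \cite{dg}.

\paragraph{Fast and slow variables.}
Let $\Theta_t=\Theta(\theta_t)$, and define
\begin{align}
  z_t=\Theta_t^{-1}(f(\theta_t)-y)\,,\qquad\phi_t=\theta_t-\eps\,z_t\cdot g(\theta_t)\,. \label{eq:zphi}
\end{align}
A linear model would have $z_{t+1}=z_t-\eta_t\rho_t$ and constant $\phi_t$.
For the network, define $\mu_t$ by
\begin{align}
  z_{t+1}=z_t-\eta_t\rho_t+\eps^2\mu_t\,,\qquad\text{where }\rho_t=B_t\Theta_tz_t-\xi_t\,. \label{eq:z}
\end{align}
Substituting in \eqref{eq:sgd} gives the exact identity
\begin{align}
  \phi_{t+1}-\phi_t=-\eps\,z_{t+1}\cdot\left(g(\theta_{t+1})-g(\theta_t)\right)-\eps^3\mu_t\cdot g(\theta_t)\,. \label{eq:phi}
\end{align}
To leading order the right-hand side is $\eps^2\gamma_t\cdot X$, where $\gamma_t=\eta_tz_{t+1}\rho_t^T$.
If we freeze $\Theta$ and drop $\mu$, the stationary covariance of $z$ is the matrix $Z$ of \eqref{eq:lyap}.
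The stationary mean of $\gamma$ is then $\eta Z\Theta-\eta^2\E\rho\rho^T=-\Gamma$, which suggests \eqref{eq:kin}.

\paragraph{The main difficulty.}
The field $\dot\delta$ contains the product $\dot h\,b$ of two unbounded fields.
If their entries are $\cO(\sqrt{\log n})$ and those of $\dot b$ are $\cO(\log n)$, then $\|DX\|=\cO(\log n)$.
Errors then grow by a factor $n^{C\ell}$, which we can afford for small $\ell$.
Any larger power of $\log n$ would break the argument.
We must therefore prove these sharp entrywise bounds after the weights have moved a distance of order $\sqrt n$.
We do so by deleting one neuron and computing how the rest of the network responds to it.
Parity cancels the part of the response that would feed the product $\dot h\,b$ back into $\dot h$.

\section{Discussion}

The kernel parameterization has a second infinite width limit, in which the number of steps grows with the width.
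In this limit the noise reshapes the kernel, and the network can adapt to learning rates at which its linearization diverges.
The mean labels play no role in this evolution.
A large change of the kernel during training is therefore not, on its own, evidence that the network has learned features of its target.

It remains open to continue the limit beyond $\ell_0$, to describe the predictions on test inputs, and to let the number of inputs grow with the width.

\appendix

\section{Truncated dynamics}\label{app:trunc}

\subsection{Conventions}

Let $\kappa>0$ be small and set $R=n^{\sqrt\kappa}$.
We write $u\prec u'$, or $u=\cO_\prec(u')$, if $|u|\le n^{p\kappa}u'$ for large $n$.
Here $p$, like every exponent written $\cO(1)$, depends only on $d$ and $M$.
Only finitely many such estimates occur.
We fix $\kappa$ so small that all factors $n^{p\kappa}$ are below $R^{1/4}$, and all factors $\RO$ are below $n^{1/200}$.
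Constants $C'$ may depend on anything except $n$.
An event is \emph{overwhelming} if it fails with probability $\cO(n^{-k})$ for every $k$.

We use three standard facts about a standard Gaussian vector $G$ \cite{blm,versh}.
\begin{itemize}
\item (Concentration) If $F$ is $\Lambda$-Lipschitz, then $\Pr(|F(G)-\E F|>\Lambda u)\le2e^{-u^2/2}$.
\item (Poincar\'e) For a Lipschitz vector-valued $F$, we have $\E|F-\E F|^2\le\E|DF|^2$.
\item (Hanson--Wright) $\Pr(|G^TJG-\tr J|>u)\le2\exp(-c\min\{u^2/|J|^2,u/\|J\|\})$.
\end{itemize}
A function that is $\Lambda$-Lipschitz on an overwhelming set extends to a $\Lambda$-Lipschitz function everywhere.
So, on an overwhelming event, it is within $\cO_\prec(\Lambda)$ of a constant.
If the function is odd, the constant can be taken to be zero.
We apply this to functions that are Lipschitz in time with a polynomial constant, so a union bound over a fine grid makes the conclusion uniform in time.

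Let $\cD_r$ be the convex set on which $U,W^l,V$ have operator norm at most $r\sqrt n$.
The event $\theta_0\in\cD_3$ is overwhelming \cite{versh}.
Expectations over initial weights are taken on this event.

\subsection{Cutoffs}

Let $\chi$ be smooth and odd, equal to the identity on $[-1,1]$, with $|\chi|\le2$, $0\le\chi'\le1$ and $\chi''$ bounded.
Put $\chi_L(u)=L\chi(u/L)$.
Let $\psi:\bR\to[0,1]$ be smooth, equal to $1$ below $1$ and to $0$ above $2$.
For $u\in\bR^n$ put $\Pi(u)=u\,\psi(\langle u,u\rangle/Q^2)$.
We take $L=C_L\log n$.
The constants $Q$ and $C_L$ are chosen in Appendix~\ref{app:deloc}.

The \emph{truncated fields} are defined by \eqref{eq:in}, with \eqref{eq:out} replaced by
\begin{align}
\begin{gathered}
  a=\chi_L(\sigma(h))\,,\qquad\delta=\sigma'(h)\chi_{\sqrt L}(b)\,,\qquad\dot a=\sigma'(h)\chi_{\sqrt L}(\dot h)\,,\\
  \dot\delta=\Pi\big[\sigma''(h)\chi_{\sqrt L}(\dot h)\chi_{\sqrt L}(b)\big]+\sigma'(h)\chi_L(\dot b)\,.
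\end{gathered}\label{eq:trunc}
\end{align}
They define $\tilde g$ and $\tilde X$ through \eqref{eq:gX}, and we set $\tilde\Theta=\tilde g\cdot\tilde g/n$.
Truncation respects parity and permutations of the neurons in a layer.
We say that the cutoffs are \emph{inactive} at $\theta$ if every $\chi$ and $\Pi$ acts there as the identity.
In that case the truncated fields equal the true ones.

For a neuron $j$, taking maxima over the data indices of the truncated fields, define
\begin{align}
  m_j^-=\max(|b_j|,|\dot h_j|)\,,\qquad m_j=1+(m_j^-)^2+\max(|h_j|,|\dot b_j|)\,,\qquad\hat m_j=\min(m_j,L)\,.
\end{align}
For $p\ge1$ we use the norms $\|\hat m\|_p=(n^{-1}\sum_j\hat m_j^p)^{1/p}$ and $\|J\|_p=(n^{-1}\tr(J^TJ)^{p/2})^{1/p}$.
We also allow \emph{sources}, meaning vectors added to the right-hand sides of \eqref{eq:in}.
We denote them collectively by $S$.

\begin{lemma}\label{lem:reg}
Let $\theta\in\cD_5$, $|S|\le\sqrt n$ and $L\ge1$.
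The following hold for the truncated fields, also if one neuron is deleted.
The constants do not depend on $L$, and constants written $C_0$ do not depend on $Q$.
\begin{enumerate}
\item[(a)] The fields $h,a,b,\delta,\dot h,\dot a$ have norm at most $C_0\sqrt n$, and $\dot b,\dot\delta,\tilde X$ have norm at most $C\sqrt n$.
\item[(b)] The Jacobian $J$ of any field, or of $\tilde X$, with respect to $(\theta,S)$ satisfies $\|J\|\le CL$ and $\|J\|_p\le C\|\hat m\|_p$. Also $\|D\tilde g\|\le C\sqrt L$.
\item[(c)] The map $(\theta,S)\mapsto J$ is $CL^{\cO(1)}$-Lipschitz in the Frobenius norm.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction along the recursion, taking the four lines of \eqref{eq:in} in order.
Part (a) follows from $\|A^l\|\le5$, $|\chi_L(u)|\le|u|$ and $|\Pi(u)|\le2Q\sqrt n$.

For (b), the chain rule writes $J$ as a bounded number of products, each of rank at most $n$.
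By (a), the maps $(W,u)\mapsto\eps Wu$, $(u,u')\mapsto\eps uu'^T$, $(u,u',u'')\mapsto\langle u,u'\rangle u''$ and $\Pi$ contribute factors of bounded operator norm.
The entrywise maps contribute diagonal factors.
Say that a diagonal factor has degree $k$ if its entries are at most $C\hat m_j^{k/2}$.
From \eqref{eq:trunc}, the total degree of a product is $0$ for $h,a$, at most $1$ for the odd fields, and at most $2$ for $\dot b,\dot\delta$.
This gives the operator norm bounds.
H\"older's inequality for Schatten norms gives the bound on $\|J\|_p$.

For (c), consider the Jacobian of each elementary map.
For an entrywise map, it changes by a diagonal matrix with entries bounded by $CL$ times the change of the arguments.
If $u$ changes by $\Delta u$, the operators $W\mapsto\eps W\Delta u$ and $u'\mapsto\eps u'\Delta u^T$ have Frobenius norm at most $|\Delta u|$.
An overlap changes by at most $C\eps|\Delta u|$, and it multiplies an identity matrix, whose Frobenius norm is at most $\sqrt n$.
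The remaining changes are $\eps\Delta W$ and terms of bounded rank, which obey the same bounds.
Finally, the property is preserved by composition, since $|J_1J_2-J_1'J_2'|\le|J_1-J_1'|\,\|J_2\|+\|J_1'\|\,|J_2-J_2'|$.
\end{proof}

A \emph{control} is a deterministic continuous path $\bG:[0,T]\to\bR^{M\times M}$, bounded uniformly in $n$, with $\int_0^T|\bG|\le2\ell_0$.
Its \emph{reference flow} is
\begin{align}
  \bt'=-\bG\cdot\tilde X(\bt)\,,\qquad\bt(0)=\theta_0\in\cD_3\,. \label{eq:ref}
\end{align}
We take $\ell_0$ so small that this flow stays in $\cD_4$, and that the Gronwall factor $e^{2CL\ell_0}$ from Lemma~\ref{lem:reg}(b) is at most $n^\kappa$.
In particular, $\bt(\tau)$ is an $n^\kappa$-Lipschitz function of $\theta_0$.

\subsection{Higher derivatives}

A \emph{word} is an $\bR^n$-valued function of $\theta$, attached to a layer, that is built from $Ux_\alpha$ and $V$ in finitely many steps.
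The allowed steps are sums, entrywise products, entrywise application of some $\sigma^{(k)}$, and multiplication by $A^l$, $(A^l)^T$, a constant, or an overlap of earlier words.
Words contain no cutoffs.
A \emph{word field} is a vector field whose $U$, $W^l$ and $V$ components are finite sums of terms $ux_\alpha^T$, $\eps uu'^T$ and $u$, where $u,u'$ are words.

Each $g_\alpha$ is a word field.
By the chain rule, if $Y,Y_1,\dots,Y_k$ are word fields, then so is $D^kY[Y_1,\dots,Y_k]$.
We fix the finite list of word fields obtained in this way from at most four factors $g$, together with all words used to build them.

\begin{lemma}\label{lem:words}
On an overwhelming event, the following hold for all $\tau\le T$ and all words and word fields in the list.
\begin{enumerate}
\item[(a)] At $\bt(\tau)$, all entries of all words are $\cO_\prec(1)$.
\item[(b)] On the ball of radius $3R$ around $\bt(\tau)$, each word field is $\RO$-Lipschitz and has norm $\cO_\prec(\sqrt n)$.
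The norm bound persists if different occurrences of the weights are evaluated at different points of the ball.
\item[(c)] Starting from $\bt(\tau)$, set the weights attached to one neuron to zero and move the others by at most $R$.
Then each word field changes by at most $\RO$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that the words preceding a word $u$ have entries at most $\Lambda\ge1$ at two points $\theta,\theta'\in\cD_5$.
Checking each allowed step gives
\begin{align}
  |u(\theta)|\le C\Lambda^{\cO(1)}\sqrt n\,,\qquad|u(\theta)-u(\theta')|\le C\Lambda^{\cO(1)}|\theta-\theta'|\,. \label{eq:twopoint}
\end{align}
Assume (a) for the words preceding $u$.
Then each entry of $u(\bt(\tau))$ is an $\cO_\prec(1)$-Lipschitz function of $\theta_0$ on an overwhelming set.
The entries have a common law and $|u|\prec\sqrt n$, so their median is $\cO_\prec(1)$.
Concentration gives (a) for $u$.

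Part (b) follows by induction from \eqref{eq:twopoint}: a Lipschitz bound for a word shows that its entries are at most $\RO$ on the ball, and that its norm is at most $\cO_\prec(\sqrt n)+\RO$.
The same induction applies if each occurrence of the weights is moved separately.
It also gives (c).
Indeed, setting row $i$ of $A$ to zero changes $Au$ by $|(Au)_i|$ in norm, and changes $A^Tu$ by at most $5|u_i|$.
Both are $\cO_\prec(1)$ by (a).
The same holds for columns, and for $U_i$ and $V_i$.
\end{proof}

\section{Entrywise bounds along the flow}\label{app:deloc}

In this section all fields are truncated.
We show that the cutoffs are inactive along the reference flow, and also along a large family of perturbed flows,
\begin{align}
  \theta(\tau)=\theta_0-\int_0^\tau\bG\cdot\tilde X(\theta)\,d\tau'+\Xi(\tau)\,. \label{eq:forced}
\end{align}
Split $[0,T]$ into $N=\lceil n^{2/3}\rceil$ equal \emph{blocks}, with left endpoints $\tau_k$.
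For each neuron $i$, let $\cX_i$ be a set of at most $\exp(n^{0.7})$ paths in parameter space, including the zero path.
We require these paths to be constant on blocks, to have norm at most $n^{1/100}$, and to vanish on the weights attached to $i$.
The set $\cX_i$ may depend on the initial weights that are not attached to $i$.

We call $\Xi$ \emph{admissible} on $[0,T']$ if, for every $i$, it is uniformly within $n^{-1/20}$ of a member of $\cX_i$ on that interval.
The \emph{cavity flow} $\theta^{(i)}$ is the reference flow of the network with neuron $i$ deleted.
We view it as a point of the full parameter space by setting the missing weights to zero.

\begin{prop}\label{prop:deloc}
There are constants $Q,C_L,C_1$ such that the following hold for all sufficiently small $\ell_0$, every control, and all such sets $\cX_i$.
\begin{enumerate}
\item[(a)] With probability tending to one, the cutoffs are inactive along every bounded solution of \eqref{eq:forced} with admissible $\Xi$, on every interval $[0,T']\subset[0,T]$.
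\item[(b)] For large $n$, we have $\E\|\hat m(\bt(\tau))\|_p^p\le(C_1p)^p$ for all $p\ge1$ and $\tau\le T$.
\item[(c)] On the weights not attached to $i$, the flows $\theta^{(i)}$ and $\bt$ differ by $\cO_\prec(1)$.
\end{enumerate}
\end{prop}

\begin{proof}
By Lemma~\ref{lem:reg} and Gronwall's inequality, all solutions under consideration stay in $\cD_5$, within $\cO_\prec(n^{1/100})$ of $\bt$.

\emph{Step 1: deleting a neuron.}
Fix a neuron $i$ in layer $l$.
Let $v_1$ be its initial row in $A^{l-1}$, let $v_2$ be its initial column in $A^l$, and put $v=(v_1,v_2)$.
We omit $v_1$ if $l=1$ and $v_2$ if $l=d$.
On $\cD_3$ we have $|v|\le5$.
We condition on the initial weights not attached to $i$.
Then $v$ has independent $\mathcal N(0,1/n)$ entries.

Let $\omega(\tau)$ list the outgoing fields of neuron $i$.
By \eqref{eq:trunc} we have $|\omega|\le CL$.
By \eqref{eq:gX}, the weights attached to $i$ move by $\cO(L)$, so its row and column stay within $\cO(\eps L)$ of $v$.
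The neuron contributes $\cO(L^2/n)$ to each overlap, including the one in $\Pi$.
Up to errors $\cO_\prec(\eps)$, it therefore acts on the rest of the network only through sources $S(v,\omega)$.
These add $a_iv_2$ and $\dot a_iv_2$ to $h^{l+1}$ and $\dot h^{l+1}$, and add $\delta_iv_1$ and $\dot\delta_iv_1$ to $b^{l-1}$ and $\dot b^{l-1}$.
They have norm $\cO(L)$, so Gronwall's inequality gives (c).

Let $\Xi^\circ\in\cX_i$ approximate $\Xi$.
Within a block, $\theta$ varies by $\cO(n^{-1/20})$.
So $\omega$ is within $\cO_\prec(n^{-1/20})$ of a path $\omega^\circ$ that is constant on blocks, has entries in $n^{-1}\mathbb Z$, and is bounded by $CL$.
There are at most $\exp(2n^{0.7})$ possible pairs $(\omega^\circ,\Xi^\circ)$.

Fix such a pair, and an outgoing field $u$ of layer $l-1$.
(Layer $l+1$ is treated in the same way, with $v_2$ in place of $v_1$.)
For $|v|\le5$, let $u(\tau,v)$ be this field when the network without $i$ evolves by \eqref{eq:forced}, with sources $S(v,\omega^\circ)$ and forcing $\Xi^\circ$.
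By Gronwall's inequality, the actual field $u(\tau)$ is within $\cO_\prec(n^{-1/20})$ of $u(\tau,v)$ for the approximating pair.

\emph{Step 2: linear response.}
Let $\Phi(\tau,\tau')$ be the propagator generated by $-\bG\cdot D_\theta\tilde X$.
Since $S$ is linear in $v$,
\begin{align}
  D_vu=(D_Su)\,S(\cdot,\omega^\circ(\tau))-\int_0^\tau(D_\theta u)\,\Phi(\tau,\tau')\,(\bG\cdot D_S\tilde X)(\tau')\,S(\cdot,\omega^\circ(\tau'))\,d\tau'\,. \label{eq:duhamel}
\end{align}
Let $u^\circ(\tau)$ be the field on the cavity flow.
Let $J$ be the right-hand side of \eqref{eq:duhamel}, with all Jacobians evaluated on the cavity flow.
Neither depends on $v$, and $\|J\|\prec1$.
The two flows differ by $\cO_\prec(n^{1/100})$.
By Lemma~\ref{lem:reg}(b,c), the remainder $r(v)=u(\tau,v)-u^\circ(\tau)-Jv$ therefore satisfies $|r|+|Dr|\prec n^{1/100}$, where $|Dr|$ is the Frobenius norm.
We extend $r$ to all $v$ by composing it with the projection onto the ball $|v|\le5$, which preserves these bounds.

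The Poincar\'e inequality gives $\E|r-\E r|\prec\eps n^{1/100}$.
Apply concentration to $|r-\E r|$ and to $v_1\cdot\E r$, and the Hanson--Wright inequality to $v_1\cdot Jv$.
Each deviation is $\cO_\prec(n^{1/100-1/8})$, except with probability $2\exp(-cn^{3/4})$.
This allows a union bound over all neurons, all pairs $(\omega^\circ,\Xi^\circ)$, and all times $\tau_k$.
The fields and the normalized trace below vary by $o(1)$ within a block.
So, on an overwhelming event, for all solutions and all times,
\begin{align}
  v_1\cdot u(\tau)=\zeta(\tau)+n^{-1}\tr J_1+o(1)\,,\qquad\zeta(\tau)=v_1\cdot u^\circ(\tau)\,, \label{eq:onsager}
\end{align}
where $J_1$ is the block of $J$ that acts on $v_1$.
The variable $\zeta(\tau)$ is conditionally a centered Gaussian.
Its variance is at most $C$, and at most $C_0$ if $u$ is odd.

By \eqref{eq:duhamel}, the trace in \eqref{eq:onsager} is linear in $\omega^\circ$.
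Its coefficients are normalized traces of $n\times n$ blocks of $D_Su$ and of $(D_\theta u)\,\Phi(\tau,\tau')\,D_S\tilde X$, evaluated on the cavity flow.
We call them \emph{instantaneous} and \emph{delayed responses}.
They are $\cO_\prec(1)$, so we may replace $\omega^\circ$ by $\omega$.

The incoming fields of neuron $i$ involve its current row, rather than $v_1$.
By \eqref{eq:gX}, the difference contributes
\begin{align}
  -\sum_{\alpha,\beta}\int_0^\tau\bG_{\alpha\beta}\left[\dot\delta_{\alpha\beta,i}(\tau')\,\langle a_\alpha(\tau'),u(\tau)\rangle+\delta_{\alpha,i}(\tau')\,\langle\dot a_{\alpha\beta}(\tau'),u(\tau)\rangle\right]d\tau'+o(1)\,. \label{eq:learned}
\end{align}
These overlaps are bounded by $C$, and we may replace them by their values on the cavity flow.
The column gives a similar expression, containing $a_i$ and $\dot a_i$.
If $l=1$, then $h_i$ is the Gaussian $\zeta=U_i(0)x_\alpha$, plus an integral of $\bG\dot\delta_i$, plus $o(1)$.
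If $l=d$, then $b_i$ is the Gaussian $\zeta=V_i(0)$, plus an integral of $\bG\dot a_i$, plus $o(1)$.

\emph{Step 3: parity.}
An $n\times n$ matrix satisfies $|n^{-1}\tr J|\le\eps|J|$.
By Lemma~\ref{lem:reg}, all responses and overlaps above are therefore $\cO_\prec(\eps)$-Lipschitz in the initial weights.
A coefficient that links an outgoing field to an incoming field of the opposite parity is an odd function.
It is thus $\cO_\prec(\eps)$ on an overwhelming event, and since $|\omega|\le CL$, its contribution is $o(1)$.

The remaining instantaneous terms can be read off from the order of the recursion \eqref{eq:in}.
\begin{itemize}
\item The field $h_i$ has none.
\item The field $b_i$ could only involve $a_i$, and parity removes that term.
\item The field $\dot h_i$ involves only $\delta_i$. The coefficient is at most $C_0$, because a source in $b^{l-1}$ does not affect any $h$, so that only bounded diagonal factors occur.
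\item The field $\dot b_i$ involves only $a_i$. The coefficient is at most $C\|\hat m\|_1\le C$, by Lemma~\ref{lem:reg}(a,b).
\end{itemize}
Suppose that all delayed responses up to time $\tau$ are bounded by a constant $K\ge1$.
Let $\zeta_i$ be the maximum of $|\zeta|$ over all incoming fields of neuron $i$, and $\zeta_i^-$ the maximum over the odd ones.
The odd outgoing fields are at most $C_0m_i^-$, and the even ones are at most $C_0m_i$.
Bounding $b_i$ before $\dot h_i$, and $h_i$ before $\dot b_i$, we obtain
\begin{align}
  m_i^-\le C_0(1+\zeta_i^-)+CK\int_0^\tau|\bG|\,m_i^-\,,\qquad
  m_i\le C\left(1+\zeta_i+(m_i^-)^2\right)+CK\int_0^\tau|\bG|\,m_i\,.
\end{align}
Assume that $4CK\ell_0\le1$.
Let $\pi$ be the measure $|\bG|\,d\tau/(2\ell_0)$, which has mass at most one.
Integrating each inequality against $\pi$ and substituting back gives
\begin{align}
  m_i^-(\tau)\le C_0\Big(1+\zeta_i^-(\tau)+\int\zeta_i^-\,d\pi\Big)\,,\qquad
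  m_i(\tau)\le C\Big(1+\zeta_i(\tau)^2+\int\zeta_i^2\,d\pi\Big)\,. \label{eq:site}
\end{align}
These constants do not depend on $K$ or $C_L$.

We draw three conclusions, valid at all times up to which the delayed responses are bounded by $K$ on an overwhelming event.

First, let $u$ be an argument of $\Pi$.
On the reference flow, \eqref{eq:site} gives $\E\langle u,u\rangle\le C_0$.
The function $\eps|u|$ is $\cO_\prec(\eps)$-Lipschitz.
So, on an overwhelming event, it is at most $\sqrt{C_0}+o(1)$ along all the solutions.
We fix $Q=\sqrt{C_0}+1$, and then $\Pi$ is inactive.

Second, with probability tending to one, $\zeta_i(\tau)^2\le C\log n$ for all $i$ and $\tau$.
We fix $C_L$ large enough that \eqref{eq:site} makes all the cutoffs $\chi$ inactive.

Third, Gaussian moments and \eqref{eq:site} give the bound in (b), with $C_1$ independent of $K$.
Here the exceptional event contributes at most $CLn^{-1/p}\le CC_Lp$ to the $L^p$ norm.

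\emph{Step 4: bounding the delayed responses.}
By (c), the fields on the cavity flow and on the reference flow differ by more than $1$ at no more than $\sqrt n$ neurons.
Since $Ln^{-1/(2p)}\le2C_Lp$, the bound in (b) carries over to the cavity flow, with a constant $C_2$ that is again independent of $K$.

Expand $\Phi$ in its Dyson series.
The $k$-th term of a delayed response is the normalized trace of a product of $k+2$ Jacobians, integrated over $k$ ordered times.
Apply H\"older's inequality with exponent $k+2$, both for Schatten norms and for the expectation, and use Lemma~\ref{lem:reg}(b).
The expected absolute value of the response is then at most
\begin{align}
  \sum_{k\ge0}\frac{(2\ell_0)^k}{k!}\left(CC_2(k+2)\right)^{k+2}\le C_3\,, \label{eq:dyson}
\end{align}
provided that $\ell_0\le c/C_2$.
The constant $C_3$ does not depend on $K$.
We set $K=4C_3+4$, and only now choose $\ell_0$.

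Let $\tau^\circ$ be the largest time in $[0,T]$ up to which all these expectations are at most $K/2$.
It is well defined, because at $\tau=0$ the bound \eqref{eq:site} does not involve delayed responses, and so \eqref{eq:dyson} applies.
By concentration, the delayed responses are at most $K$ on $[0,\tau^\circ]$ on an overwhelming event.
Step 3 and \eqref{eq:dyson} then improve the bound on their expectations to $K/4$.
By continuity in time, $\tau^\circ=T$.
This proves (a) and (b).
\end{proof}

\section{Proof of the kinetic limit}\label{app:proof}

\subsection{The limiting kernel}

Fix $T$, and a compact set $\cK$ of stable pairs that contains $(\eta(0),\Tn)$ in its interior.
Let $\Gamma^\sharp$ be a bounded Lipschitz function that equals $\Gamma$ on $\cK$.
We choose the control self-consistently:
\begin{align}
  \bG(\tau)=\psi\Big(\ell_0^{-1}\int_0^\tau|\bG|\Big)\,\Gamma^\sharp(\eta(\tau),\Theta^n(\tau))\,,\qquad
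  \Theta^n(\tau)=\E\big[\tilde\Theta(\bt(\tau))\,\big|\,\theta_0\in\cD_3\big]\,. \label{eq:self}
\end{align}
Together with \eqref{eq:ref}, this is a Lipschitz differential equation for the number $\int_0^\tau|\bG|$ and the continuous map $\theta_0\mapsto\bt(\tau)$ on $\cD_3$.
It has a unique solution, and $\int|\bG|\le2\ell_0$.

We will use the Master Theorem for tensor programs \cite[Theorem 7.4]{yh}, in the following form.
Start with finitely many independent standard Gaussian vectors in $\bR^n$, and independent $n\times n$ matrices with i.i.d.\ $\mathcal N(0,1/n)$ entries.
Perform a fixed finite sequence of steps of three kinds: multiply a vector by one of the matrices or its transpose; apply a function entrywise to earlier vectors and scalars; or form a scalar by averaging such a function over the entries.
If all the functions are pseudo-Lipschitz (locally Lipschitz, with polynomially growing constant), then every scalar converges almost surely to a deterministic limit.

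\begin{lemma}\label{lem:limit}
If $\ell_0$ is small enough, then $\Theta^n$ converges uniformly on $[0,T]$ to a continuous path $\Theta^\infty$, with $\Theta^\infty(0)=\Tn$.
\end{lemma}
\begin{proof}
Let $\check\theta$ and $\check\Gamma$ solve \eqref{eq:ref} and \eqref{eq:self} with $L$ replaced by a constant $L_0\le L$.

At the point $\bt(\tau)$, replace $L$ by $L_0$ in one step of the recursion at a time, starting from the last step.
The entrywise map in that step changes only at neurons with $\hat m_j>L_0/C$, and there by at most $C\hat m_j$.
The later steps amplify this by at most $CL_0^{\cO(1)}$.
By Proposition~\ref{prop:deloc}(b), $\hat m_j$ has exponential tails.
So $\eps\tilde X$ and $\tilde\Theta$ change by at most $Ce^{-cL_0}$ in mean, where $c$ does not depend on $\ell_0$.

Put $\Delta(\tau)=\eps\,\E|\bt-\check\theta|+\int_0^\tau|\bG-\check\Gamma|$.
By Lemma~\ref{lem:reg}(a,b) with cutoff $L_0$,
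\begin{align}
  |\bG-\check\Gamma|\le C'\big(\sqrt{L_0}\,\Delta+e^{-cL_0}\big)\,,\qquad
  \Delta'\le CL_0|\bG|\,\Delta+C|\bG-\check\Gamma|+C'e^{-cL_0}\,,
\end{align}
with $C'$ independent of $L_0$.
Hence $\Delta\le C'\exp(-cL_0+2C\ell_0L_0+C'\sqrt{L_0})$.
For small $\ell_0$ this decays exponentially in $L_0$, uniformly for large $n$.
The difference between the two mean kernels then does too.
It is therefore enough to prove convergence at fixed $L_0$.

At fixed $L_0$, the system is Lipschitz uniformly in $n$ when parameters are measured in the norm $\eps|\cdot|$.
So it is approximated by its Euler scheme, uniformly in $n$.
After finitely many Euler steps, $A^l$ is its initial value plus finitely many terms $uu'^T/n$.
With given control values, the scheme is thus a program of the kind described above, and its kernels converge.
They are bounded on $\cD_3$, so their conditional means converge as well.
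They are also Lipschitz in the control values, uniformly in $n$.
Induction over the Euler steps now gives convergence of the self-consistent scheme.
Finally, $\Theta^\infty(0)=\Tn$ because the cutoffs are inactive at $\theta_0$ with probability tending to one.
\end{proof}

We now shorten $T$, if necessary, so that $(\eta,\Theta^\infty)$ stays in the interior of $\cK$ and $\int_0^T|\Gamma(\eta,\Theta^\infty)|<\ell_0$.
For large $n$ we then have $\bG=\Gamma(\eta,\Theta^n)$ on $[0,T]$.
Below we prove parts 1 and 2 of Theorem~\ref{thm:main} on every such interval.

This implies the whole theorem.
The paths obtained from different $\cK$ agree on their common intervals, because they are limits of the same SGD kernels.
Let $\tau_*$ be the supremum of all the values of $T$ obtained in this way.
The construction does not involve $y$.
If $\tau_*<\infty$ and both alternatives in part 3 failed, we could choose $\cK$ with the closure of the path in its interior.
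By continuity, this would give an interval longer than $\tau_*$.

\subsection{Expansion of one step}

Let $P_{\alpha\beta\alpha'}=X_{\alpha\beta}\cdot g_{\alpha'}/n$.
With probability tending to one, $|f(\theta_0)|\le\log n$, Lemma~\ref{lem:words} and Proposition~\ref{prop:deloc}(a) hold, and
\begin{align}
  f(\bt(\tau))\prec1\,,\qquad P(\bt(\tau))\prec\eps\,,\qquad\Theta(\bt(\tau))-\Theta^n(\tau)\prec\eps\qquad\text{for all }\tau\le T\,. \label{eq:odd}
\end{align}
To see \eqref{eq:odd}, note that the truncated versions of $f$, $P$ and $\Theta$ are Lipschitz in $\theta_0$, with constants $\cO_\prec(1)$, $\cO_\prec(\eps)$ and $\cO_\prec(\eps)$.
The first two are odd, and the cutoffs are inactive along $\bt$.
The sets $\cX_i$ are specified in Appendix~\ref{app:track}, and depend only on $\theta_0$.
From now on we fix $\theta_0$ in this event.

Write $\bt_t=\bt(t/n)$, and recall \eqref{eq:zphi}.
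Let $t_*$ be the first step at which $|\theta_t-\bt_t|>R$, or $|z_t|>n^\kappa$, or the cutoffs are not inactive at $\phi_t$.
Only steps up to $nT$ are considered, and our goal is to show that $t_*>nT$.

Let $t<t_*$.
The SGD step is $-\eps\eta_t\rho_t\cdot g(\theta_t)$, with $\rho_t\prec1$.
It stays in the ball of Lemma~\ref{lem:words}(b), which bounds all the Taylor remainders below.
On this ball $|X|\le C\sqrt n+\RO\le C\sqrt n$, and so $|\nabla\Theta|\le C\eps$.
In particular, $(\eta_t,\Theta_t)$ and $(\eta_{t+1},\Theta_{t+1})$ lie in $\cK$.

The gradient
$n\nabla P_{\alpha\beta\alpha'}=Dg_{\alpha'}[X_{\alpha\beta}]+Dg_\beta[X_{\alpha\alpha'}]+D^2g_\alpha[g_\beta,g_{\alpha'}]$
is a word field.
So \eqref{eq:odd} gives $P(\theta_t)\prec\eps R$.
The second-order term in the change of $f$, and the first-order term in the change of $\Theta$, are both $\cO_\prec(\eps|P|)$.
The remainders after these terms are $\cO_\prec(\eps^2)$.
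Therefore
\begin{align}
  f(\theta_{t+1})-f(\theta_t)=-\eta_t\Theta_t\rho_t+\cO_\prec(\eps^2R)\,,\qquad\Theta_{t+1}-\Theta_t\prec\eps^2R\,,\qquad\mu_t\prec R\,. \label{eq:onestep}
\end{align}

In \eqref{eq:phi}, expand $g(\theta_{t+1})$ to second order, and use $X(\theta_t)=X(\phi_t)+\eps\,DX[z_t\cdot g]+\cO_\prec(\eps)$.
Then move the base point of the terms of order $\eps^3$ to $\bt_t$.
This gives
\begin{align}
  \phi_{t+1}-\phi_t=\eps^2\gamma_t\cdot X(\phi_t)+\eps^3\nu_t\cdot Y(\bt_t)-\eps^3\mu_t\cdot g(\bt_t)+\cO(\eps^3\RO)\,. \label{eq:normal}
\end{align}
Here $Y$ is the list of word fields, which includes $g$ and $X$, and the coefficients satisfy $\gamma_t,\nu_t\prec1$.
In particular, $|\phi_{t+1}-\phi_t|\prec\eps$.

\subsection{Averaging the fast variables}\label{app:fast}

For a pair in $\cK$, set $G=\eta\Theta^{1/2}B\Theta^{1/2}$.
Then $0\preceq G\preceq2-c'$ and $\E G\succeq c'$, for some $c'>0$ depending on $\cK$.
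Since $|(1-G)u|^2=|u|^2-u^TG(2-G)u\le|u|^2$, we obtain
\begin{align}
  \E|(1-G)u|^p\le(1-c'^2)|u|^p\qquad\text{for all }p\ge2\,. \label{eq:contract}
\end{align}
Define $\mathcal T(Z)=\E[(1-\eta B\Theta)Z(1-\eta\Theta B)]$.
This map preserves positive semi-definite matrices, and by \eqref{eq:contract} it strictly contracts $\tr(\Theta Z)$ on them.
So $1-\mathcal T$ is invertible on symmetric matrices.
Equation \eqref{eq:lyap} says that $(1-\mathcal T)Z=\eta^2\Omega$, which justifies Definition~\ref{def:gamma}.

\begin{lemma}\label{lem:fast}
Let $\Gamma_t=\Gamma(\eta_t,\Theta_t)$.
With probability tending to one over the SGD noise, $|z_t|\le n^\kappa$ for all $t\le t_*$, and
\begin{align}
  \sum_{t\in I}(\gamma_t+\Gamma_t)\prec\sqrt{|I|}+R\qquad\text{for all intervals }I\subset[0,t_*)\,. \label{eq:sums}
\end{align}
\end{lemma}
\begin{proof}
Let $u_t=\Theta_t^{1/2}z_t$.
By \eqref{eq:z} and \eqref{eq:onestep}, we have $u_{t+1}=(1-G_t)u_t+\cO(1)$ for $t<t_*$.
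By \eqref{eq:contract} and Minkowski's inequality, the $L^p$ norm of $u_t\mathbf 1_{t\le t_*}$ is $\cO(\log n)$ for every fixed $p$.
Markov's inequality with $p>2/\kappa$ and a union bound give the first claim.

Let $\E_t$ be the conditional expectation given the past, and let $Z_t,\mathcal T_t$ correspond to $(\eta_t,\Theta_t)$.
For $t<t_*$, and up to errors $\cO_\prec(\eps^2R)$, equation \eqref{eq:z} gives
\begin{align}
  \E_t\left[z_tz_t^T-z_{t+1}z_{t+1}^T\right]&=(1-\mathcal T_t)(z_tz_t^T-Z_t)\,,\\
  \E_t\gamma_t&=\eta_tz_tz_t^T\Theta_t-\eta_t^2\left(\E_t[B_t\Theta_tz_tz_t^T\Theta_tB_t]+\Omega\right).
\end{align}
The second expression is affine in $z_tz_t^T$, and equals $-\Gamma_t$ when $z_tz_t^T$ is replaced by $Z_t$.
So there is a linear map $\mathcal M_t$, depending smoothly on $(\eta_t,\Theta_t)$, such that
\begin{align}
  \gamma_t+\Gamma_t=\mathcal M_t\left(z_tz_t^T-z_{t+1}z_{t+1}^T\right)+D_t+\cO_\prec(\eps^2R)\,,
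\end{align}
where $D_t\prec1$ is a martingale difference.
By \eqref{eq:onestep}, we have $\mathcal M_{t+1}-\mathcal M_t\prec\eps^2R$.
Summation by parts bounds the sum of the first term by $\cO_\prec(R)$.
Azuma's inequality for the stopped martingale, with a union bound over intervals, bounds the sum of $D_t$ by $\cO_\prec(\sqrt{|I|})$.
\end{proof}

We work on the event of Lemma~\ref{lem:fast}.
For $t\le t_*$, define
\begin{align}
  F_t=\eps^2\sum_{t'<t}(\gamma_{t'}+\Gamma_{t'})\cdot X(\phi_{t'})\,.
\end{align}
Before $t_*$ the cutoffs are inactive at $\phi_t$, so by Lemma~\ref{lem:reg}(b) the increments of $X(\phi_t)$ are $\cO_\prec(\eps)$.
Summation by parts and \eqref{eq:sums} give $F_t\prec\eps^2\sqrt n\,(\sqrt n+n\eps)\prec1$.

\subsection{Tracking the reference flow}\label{app:track}

Lemma~\ref{lem:fast} excludes one of the three ways of stopping at $t_*$.
We now exclude the other two.
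Let $\bG_t$ be the average of $\bG$ over $[t/n,(t+1)/n]$.
By \eqref{eq:odd} and $|\nabla\Theta|\le C\eps$,
\begin{align}
  |\bG_t-\Gamma_t|\le C'\eps|\theta_t-\bt_t|+\cO_\prec(\eps)\qquad\text{for }t<t_*\,. \label{eq:feedback}
\end{align}

\paragraph{The cutoffs stay inactive.}
The path $\theta(\tau)=\phi_{\lfloor n\tau\rfloor}$, for $\tau\le t_*/n$, defines a forcing $\Xi$ through \eqref{eq:forced}.
We have $\Xi(0)=-\eps z_0\cdot g(\theta_0)$, and $\Xi$ varies by $\cO(\eps)$ between consecutive steps.
By \eqref{eq:normal}, its increment over step $t<t_*$ is
\begin{align}
  F_{t+1}-F_t+\eps^2(\bG_t-\Gamma_t)\cdot X(\phi_t)+\eps^3\nu_t\cdot Y(\bt_t)-\eps^3\mu_t\cdot g(\bt_t)+\cO(\eps^3\RO)\,. \label{eq:dXi}
\end{align}
The three middle terms are word fields with coefficients $\cO(\eps^3\RO)$.
It follows that $|\Xi|\le\RO$.

Sum \eqref{eq:dXi} over block $k$, which has $\cO(n^{1/3})$ steps, and evaluate all word fields at $\bt(\tau_k)$ instead.
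On this block, $X(\phi_t)-X(\bt(\tau_k))$ has size and total variation at most $\RO$.
By \eqref{eq:sums} and summation by parts, the error in the first term is at most $\eps^2n^{1/6}\RO$.
The errors in the other terms are smaller.
Over all $N$ blocks, the error is at most $n^{-1/6}\RO$.
An incomplete block contributes at most $n^{-1/3}\RO$.
So, up to $n^{-1/6}\RO$, the value of $\Xi$ on block $k$ is
\begin{align}
  \eps\sum_{-1\le j<k}w_j\cdot Y(\bt(\tau_j))\,,\qquad\text{with}\quad\sum_j|w_j|\le n^{1/3}\RO\,. \label{eq:step}
\end{align}
Here the term $j=-1$, with $\tau_{-1}=0$, accounts for $\Xi(0)$.

Given a neuron $i$, we make three changes in \eqref{eq:step}.
We remove the components on the weights attached to $i$, we replace $\bt$ by the cavity flow $\theta^{(i)}$, and we round the entries of $w_j$ to $n^{-2}\mathbb Z$.
By Lemma~\ref{lem:words}(a,c) and Proposition~\ref{prop:deloc}(c), the total cost is at most $n^{-1/6}\RO$.

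Define $\cX_i$ to be the set of all paths of the resulting form that have $|w_j|\le n$ and norm at most $n^{1/100}$.
This set depends only on the initial weights not attached to $i$, and it has at most $e^{CN\log n}\le\exp(n^{0.7})$ elements.
We have shown that $\Xi$ is admissible.
By Proposition~\ref{prop:deloc}(a), the cutoffs are inactive at $\phi_t$ for all $t\le t_*$.

\paragraph{The distance stays small.}
Let $e_t=\phi_t-\bt_t-F_t$.
Then $e_0\prec1$, and $\theta_t-\bt_t=e_t+\cO_\prec(1)$ for $t\le t_*$.
The reference flow satisfies $\bt_{t+1}-\bt_t=-\eps^2\bG_t\cdot X(\bt_t)+\cO_\prec(\eps^3)$.
Subtracting this from \eqref{eq:normal}, we find for $t<t_*$ that
\begin{align}
  e_{t+1}-e_t=-\eps^2\bG_t\cdot\big(\tilde X(\phi_t)-\tilde X(\bt_t)\big)+\eps^2(\bG_t-\Gamma_t)\cdot X(\phi_t)-\eps^3\mu_t\cdot g(\bt_t)+\cO_\prec(\eps^2)\,.
\end{align}
We take the inner product with $e_t$.
The first term is controlled by Lemma~\ref{lem:reg}(b), and the second by \eqref{eq:feedback}.
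For the third, note that $\|\nabla^2f_\alpha\|=\eps\|Dg_\alpha\|\le\eps\RO$ on the ball.
Together with \eqref{eq:odd}, this gives
\begin{align}
  \eps\,g(\bt_t)\cdot e_t=f(\theta_t)-f(\bt_t)+\cO_\prec(1)\prec1\,.
\end{align}
Since $|e_t|\le2R$, $\mu_t\prec R$ and $|e_{t+1}-e_t|\le\eps^2\RO$, we conclude that
\begin{align}
  |e_{t+1}|^2\le\left(1+2\eps^2(CL|\bG_t|+C')\right)|e_t|^2+\cO_\prec(\eps^2R)\,.
\end{align}
We have $\eps^2\sum_t|\bG_t|\le2\ell_0$, so Gronwall's inequality gives $|e_t|^2\prec R$.
Hence $|\theta_t-\bt_t|<R$ for all $t\le t_*$.

\paragraph{Conclusion.}
None of the stopping conditions can occur, so $t_*>nT$ with probability tending to one.

The same argument applies to the kinetic equation.
As long as $|\vartheta(t/n)-\bt_t|\le R$, the solution continues for a further time $1/n$.
By Lemma~\ref{lem:words}(b), it satisfies \eqref{eq:normal} with $\phi_t=\vartheta(t/n)$, $\gamma_t=-\Gamma(\eta_t,\Theta(\phi_t))$ and $\mu_t=\nu_t=0$.
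The two preceding paragraphs, with $\theta_t=\phi_t$ and $z_t=F_t=0$, show that $\vartheta$ exists on $[0,T]$ and stays within $R$ of $\bt$ at all steps.

Therefore $|\theta_t-\vartheta(t/n)|\le2R\le n^{1/100}$.
The other bounds in part 1 hold throughout the balls around $\bt$.
Both kernels are within $\eps\RO$ of $\Theta^n$, which converges by Lemma~\ref{lem:limit}.
Finally, the Hessian of the loss is $\sum_\alpha\nabla f_\alpha\nabla f_\alpha^T+\sum_\alpha(f_\alpha-y_\alpha)\nabla^2f_\alpha$.
The first term has the same non-zero eigenvalues as $\Theta_t$, and the second has operator norm at most $\eps\RO$.
This proves part 2, and completes the proof of Theorem~\ref{thm:main}. \qed

\end{document}
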